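# HOW LARGE CAN THE MAXIMAL DATA PILING DISTANCE BE WITHIN A SINGLE CLUSTER?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximal data piling (MDP) distance of a binary split is the distance between the affine hulls of its two groups. We ask how large it can be when the data form one Gaussian cluster, the covariance is arbitrary, and the split is chosen after seeing the data. For the squared distance, standardized by the group sizes and the total variance, the answer is the constant $\pi/(\pi-2)$. As the sample size grows, the worst-case probability of exceeding this constant, over all dimensions and covariances, tends to $0.00226$. For any smaller constant it tends to one. More generally, we find the worst-case limiting tail exactly at all levels below $0.0024$, and show that a covariance with one spike attains it. At conventional levels we obtain close upper and lower bounds. This gives a stopping criterion that applies to any clustering algorithm and needs neither simulation nor estimated eigenvalues.

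*Key words and phrases:* Ehrhard inequality, Gaussian comparison, high dimension, low sample size data, least favorable covariance, maximal data piling, significance of clustering.

## 1. Introduction

A clustering algorithm divides a sample whether or not the population is divided, so a reported split needs an assessment of significance. This is difficult for high dimension, low sample size (HDLSS) data, where the dimension $d$ exceeds the sample size $N$ and the covariance cannot in general be estimated. SigClust (Liu et al. (2008)) simulates from a Gaussian distribution with estimated eigenvalues. Exact selective tests exist for a known covariance (Gao, Bien, and Witten (2024)) and for an unknown spherical one (Yun and Barber (2023)). Chen and Gao (2026) allow any covariance, using Hotelling's statistic, which requires at least $d+2$ observations.

Ahn, Lee, and Yoon (2012) proposed to cluster HDLSS data by the distance between the affine hulls of two groups. This is the separation along the maximal data piling (MDP) direction of Ahn and Marron (2010). They showed that the squared distance has a scaled chi-square null distribution for spherical data and fixed labels, and based a stopping criterion on this fact. In their simulations, correlation made the criterion conservative. They left more general settings open.

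In this paper we let the covariance and the split both be as unfavorable as possible, and ask how large the distance can then be. It turns out that correlation can help a selected split to look significant, but only by a limited amount. The standardized squared distance, which is near one for spherical data with $d\gg N$, can be raised to $\pi/(\pi-2)=2.7519\ldots$ and no further. We determine the worst case on the scale $N^{-1/2}$ of the random fluctuations, which is the scale that decides the size of a test.

Two lines of earlier work are closest. Engelman and Hartigan (1969) and Hartigan (1978) studied the best split of a *univariate* normal sample, and our constants come from their problem. Koehler et al. (2021) and Zhou et al. (2023) used the inequality of Gordon (1985) to relate the norm of an interpolating vector to its population error, for any Gaussian design. Piling on two sites is a phase retrieval problem with constant response, so their method accounts for the leading constant in our upper bound. However, the bound of Zhou et al. (2023) has a relative error of order $(\log N/N)^{1/2}$ with an unspecified constant. It cannot give the size of a test at the critical constant or identify a least favorable covariance. For these we prove a sharp extremal inequality over all spectra, and a local form of the inequality of Ehrhard (1983) that applies to our nonconvex statistic.

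Section 2 defines the statistic and gives a bound for every sample size. Section 3.1 contains the main results, and Section 3.2 gives the stopping criterion and its power. Section 4 is a discussion. The proofs are in the Appendix.

## 2. The Standardized Maximal Data Piling Distance

### 2.1. Definition

Let $x_1,\ldots,x_N\in\mathbb R^d$ have sample covariance matrix $S$, and put $\nu=N-1$. For a split $\ell$ into nonempty groups of sizes $m$ and $n$, let $D_{\rm MDP}(\ell)$ be the distance between the two affine hulls. Define

$$T(\ell)=\frac{D^2_{\rm MDP}(\ell)}{(1/m+1/n)\operatorname{tr}S},\qquad T_{\max}=\max_\ell T(\ell). \tag{2.1}$$

The factor $1/m+1/n$ is the one in the chi-square law of Ahn, Lee, and Yoon (2012). The statistic is unchanged by translation, rotation, and rescaling of the data.

Identify the subspace of $\mathbb R^N$ orthogonal to the vector of ones with $\mathbb R^\nu$. The centered data then form a $\nu\times d$ matrix $X$. Put $G=XX'$, so that $\operatorname{tr}S=\operatorname{tr}G/\nu$. Represent a split by the indicator vector of one group, centered and scaled to unit length. The set $\mathcal U$ of these vectors is symmetric about the origin.

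The differences between points of the two hulls are the vectors $\sum y_ix_i$ whose coefficients sum to $1$ on one group and to $-1$ on the other. Hence, for the split represented by $u$,

$$B(u):=\frac{mn}{N}D^2_{\rm MDP}=\min_{y'u=1}y'Gy. \tag{2.2}$$

This equals $1/(u'G^{-1}u)$ if $G$ is invertible, and equals zero if $u$ is outside the range of $G$.

The null hypothesis is that the $x_i$ are independent $\mathcal N_d(\mu,\Sigma)$ for some $\mu$ and some $\Sigma\neq0$. Our object of study is

$$\alpha_N(t)=\sup_{d\ge1}\ \sup_{\Sigma\ne0}\ P(T_{\max}>t). \tag{2.3}$$

This is the largest possible error probability of the rule that declares a split significant when $T(\ell)>t$, over all ways of choosing $\ell$.

### 2.2. A bound for every sample size

A volume argument already shows that $T_{\max}$ cannot grow with $d$ or $N$.

**Theorem 1.** *Under the null hypothesis, $E\,T(\ell)^{\nu/2}\le1$ for every fixed split. Consequently $\alpha_N(t)\le(4/t)^{\nu/2}$ for all $N\ge2$ and $t>0$.*

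Thus $\alpha^{-2/\nu}$ is a level $\alpha$ critical value for a split fixed in advance, and $4\alpha^{-2/\nu}$ is one for a selected split. The factor $4$ comes from counting splits. The next section replaces it by the correct constant.

## 3. Theoretical Properties

### 3.1. The worst-case null distribution

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and put

$$c=\frac{\pi}{\pi-2}\approx2.752,\qquad b=2c\sqrt{c-1}\approx7.285,\qquad \sigma=\sqrt{\frac{\pi-3}{\pi-2}}\approx0.3522 .$$

All limits are taken as $N\to\infty$. Theorem 2 gives the limiting distribution for one covariance. Theorem 3, the main result, shows that no other covariance does worse in the upper tail.

**Theorem 2.** *Suppose that $d/N^2\to\infty$ and $\Sigma=\operatorname{diag}(\lambda,1,\ldots,1)$ with $\lambda=(d-1)\sqrt{(c-1)/N}$. Then, under the null hypothesis, $\sqrt N(T_{\max}-c)/b$ converges in distribution to $\mathcal N(-1,\sigma^2)$.*

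**Theorem 3.** *Let $y(x)=\sigma x-1+(8\sigma-x)_+^2/16$. For every $x>0$,*

$$\limsup_{N\to\infty}\ \alpha_N\Big(c+\frac{b\,y(x)}{\sqrt N}\Big)\le1-\Phi(x). \tag{3.1}$$

*For every $x\ge8\sigma\approx2.817$,*

$$\lim_{N\to\infty}\ \alpha_N\Big(c+\frac{b(\sigma x-1)}{\sqrt N}\Big)=1-\Phi(x). \tag{3.2}$$

Theorem 3 has no condition on the dimension, the eigenvalues, or the group sizes. The inequality $1/\sigma>8\sigma$ is equivalent to $\pi<22/7$, so we may take $x=1/\sigma$ in (3.2). Together with Theorem 2, and with $x\to\infty$ in (3.1), this answers the question in the title.

**Corollary 1.** *For fixed $t$,*

$$\lim_{N\to\infty}\alpha_N(t)=\begin{cases}1,&t<\pi/(\pi-2),\\[2pt] 1-\Phi\Big(\sqrt{\tfrac{\pi-2}{\pi-3}}\Big)\approx0.00226,&t=\pi/(\pi-2),\\[2pt] 0,&t>\pi/(\pi-2).\end{cases}$$

The constants can be explained informally. Split the sample by the sign of a strong principal component. That component explains a fraction $2/\pi$ of the variance of the labels. The many weak directions need to fit only the remaining fraction $1-2/\pi$, so the squared distance is multiplied by $1/(1-2/\pi)=c$. A weak spike is costly to use, while a very strong one inflates $\operatorname{tr}S$. The best compromise still loses $b/\sqrt N$, which is the shift $-1$ in Theorem 2. More spikes give more directions along which to cut, and they also increase this loss. Theorem 3 says that in the upper tail the gain never exceeds the loss.

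In the model of Theorem 2, the average sample variance within every group of at least two observations is $1+o_p(1)$, uniformly. The chi-square $p$-value of the split attaining $T_{\max}$ therefore tends to zero, although there is only one cluster.

### 3.2. A stopping criterion and its power

For a level $\alpha<1/2$, let $z_\alpha=\Phi^{-1}(1-\alpha)$. Theorem 3 justifies the following procedure.

Step 1. Obtain a split $\ell$ by any method.

Step 2. Compute $T(\ell)$ from (2.1) and (2.2).

Step 3. Declare the split significant if $T(\ell)>c+b\,y(z_\alpha)/\sqrt N$.

The asymptotic level is at most $\alpha$, uniformly in $d$ and $\Sigma$. This remains true if several algorithms are tried and the most significant split is reported. The maximum $T_{\max}$ need not be computed.

Let $c_N(\alpha)=\inf\{t:\alpha_N(t)\le\alpha\}$ be the best possible critical value. By Theorems 2 and 3, all limit points of $\sqrt N\{c_N(\alpha)-c\}$ lie between the two rows of Table 1.

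Table 1. Bounds for the second-order term of the best critical value.

| $\alpha$ | 0.05 | 0.01 | 0.005 | 0.002 | 0.001 |
|---|---|---|---|---|---|
| Lower bound $b(\sigma z_\alpha-1)$ | −3.06 | −1.32 | −0.68 | 0.10 | 0.64 |
| Upper bound $b\,y(z_\alpha)$ | −2.44 | −1.21 | −0.65 | 0.10 | 0.64 |

We next give the power under a spiked covariance.

**Theorem 4.** *Let the true split $\ell_0$ consist of independent samples of sizes $m$ and $n$ from $\mathcal N_d(\mu+\delta,\Sigma)$ and $\mathcal N_d(\mu,\Sigma)$. Suppose that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ satisfy $\lambda_1+\cdots+\lambda_k+N\lambda_{k+1}=o(\operatorname{tr}\Sigma)$ for some $k=o(N)$, and that*

$$\frac{mn}{N}\,\delta'\{N\Sigma+(\operatorname{tr}\Sigma)I_d\}^{-1}\delta\longrightarrow\Delta^2<\infty. \tag{3.3}$$

*Then $T(\ell_0)\to1+\Delta^2$ in probability. In particular, if $\Delta^2>2/(\pi-2)$, the true split is declared significant with probability tending to one.*

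For balanced groups and $\delta$ orthogonal to the spikes, $\|\delta\|^2$ need only be of order $\operatorname{tr}\Sigma/N$. The spikes may be almost $N$ times larger, so the clusters need not be visible in the leading principal components.

## 4. Discussion

The MDP distance has a critical value that serves for all covariances and all splits, and $\pi/(\pi-2)$ is the smallest constant with this property. Such a critical value is conservative when the covariance is close to spherical. If the algorithm is fixed in advance and can be rerun many times, a rotation test (Langsrud (2005)) can adapt to the observed spectrum. Our criterion is suited to splits that come from an informal or expensive search.

We have proved exactness only for levels up to $1-\Phi(8\sigma)\approx0.0024$. At larger levels the procedure is valid, but the gap in Table 1 remains. The restriction comes from the exponent $8$ in Lemma 2 below, and the same inequality with a smaller exponent would extend the range. We also have no rate of convergence in Theorem 3. For small samples, Theorem 1 provides a guaranteed level.

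The results assume that the sample being tested is one Gaussian cluster. In a hierarchical algorithm they apply at the root, and at any node that coincides with a true cluster with probability tending to one. The corresponding constant for a nonparametric null hypothesis, such as all log-concave distributions, is a natural next question.

## Appendix

Put $p=\sqrt{2/\pi}$ and $q=\sqrt{1-p^2}$, so that $c=q^{-2}$ and $b=2p/q^3$. The scalar $\zeta$, the vectors $g\in\mathbb R^\nu$ and $h\in\mathbb R^d$, and the $\nu\times d$ matrix $\Gamma$ are independent with independent standard normal entries. Under the null hypothesis we may write $X=\Gamma\Sigma^{1/2}$. Besides Gaussian concentration for Lipschitz functions, we use three known facts.

First, let $\rho=\max_{u\in\mathcal U}u'g/\|g\|$. Then $\rho^2$ is the largest ratio of the between-group to the total sum of squares for a univariate normal sample. The limit theorem of Hartigan (1978) for this ratio is equivalent to

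$$\sqrt N(\rho-p)/q\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in distribution}. \tag{A.1}$$

Second, for a nonnegative diagonal matrix $\Lambda$, Bernstein's inequality on a net of the sphere (Vershynin (2018, Chapters 2 and 4)) gives

$$\|\Gamma\Lambda\Gamma'-(\operatorname{tr}\Lambda)I_\nu\|\le C\{(\nu\operatorname{tr}\Lambda^2)^{1/2}+\nu\|\Lambda\|\} \tag{A.2}$$

with probability at least $1-2e^{-\nu}$, where $C$ is an absolute constant.

Third, for $k\le l$, all singular values of a $k\times l$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).

**Proof of Theorem 1.** The law of $G$ is invariant under rotations of $\mathbb R^\nu$. We may therefore replace $u$ in (2.2) by an independent uniform unit vector $U$. If $G$ is singular, then $B(U)=0$ almost surely. Otherwise, computing the volume of $\{z:z'G^{-1}z\le1\}$ in polar coordinates gives

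$$E\{(U'G^{-1}U)^{-\nu/2}\mid G\}=(\det G)^{1/2}\le(\operatorname{tr}G/\nu)^{\nu/2}.$$

The equality is the normalization of the angular Gaussian density (Tyler (1987)). Now apply Markov's inequality to each of the $2^\nu-1$ splits. ∎

**Proof of Theorem 2.** Divide $\Sigma$ by $d-1$, so that the spike becomes $\lambda=p/(q\sqrt N)$. By (A.2), $G=I_\nu+\lambda gg'+o_p(N^{-1/2})$ in operator norm. Hence

$$\min_{u\in\mathcal U}u'G^{-1}u=1-\rho^2+\frac{\rho^2}{1+\lambda\|g\|^2}+o_p(N^{-1/2}),\qquad \operatorname{tr}S=1+\lambda+o_p(N^{-1/2}).$$

Multiplying gives $1/T_{\max}=q^2-2p(\rho-p)+2pq/\sqrt N+o_p(N^{-1/2})$, and (A.1) finishes the proof. ∎

The proof of Theorem 3 uses three lemmas. The first separates the splits from the covariance. It is a form of Gordon's inequality, and the idea of removing $\zeta$ from it by taking exponential moments is found in Stojnic (2013). Let $\mathcal V=\{v\in\mathbb R^d:\|v\|=1,\ v_1\ge0\}$.

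**Lemma 1.** *Let $F$ be 1-Lipschitz on $\mathbb R^\nu$ and let $\psi$ be continuous on $\mathcal V$. Put*

$$M=\max_{v\in\mathcal V}\{F(\Gamma v)-\psi(v)\},\qquad J=\max_{v\in\mathcal V}\{h'v-\psi(v)\}.$$

*Then $M+\zeta$ is stochastically smaller than $F(g)+J$.*

**Proof.** Gordon (1985) proved the following. Let $(\xi_{ij})$ and $(\eta_{ij})$ be finite centered Gaussian arrays with $E\xi_{ij}\xi_{kl}\ge E\eta_{ij}\eta_{kl}$, and with equality when $i=k$. Then, for any constants $c_{ij}$, the variable $\max_i\min_j(\xi_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(\eta_{ij}+c_{ij})$.

We have $F(x)=\sup_z\min_{\|e\|=1}\{F(z)+e'(x-z)\}$. Take $i=(v,z)$, $j=e$, $\xi=e'\Gamma v+\zeta$, and $\eta=e'g+h'v$. The difference of the covariances is $(1-e'\tilde e)(1-v'\tilde v)$, which is nonnegative and vanishes when $v=\tilde v$. Approximation by finite index sets gives the result. ∎

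The second lemma solves the extremal problem over spectra.

**Lemma 2.** *Let $a_1\ge\cdots\ge a_d>0$ and $\psi(v)=\frac12\sum_j(a_j+v_j^2/a_j)$. With $J$ as in Lemma 1, put $W_\beta=e^{-\beta^2/2}Ee^{\beta J}$ for $\beta>0$. Then*

$$\text{(i)}\quad W_\beta\le\prod_j(1+\beta a_j)^{1/2}e^{-\beta a_j/2}\le1,\qquad\qquad\text{(ii)}\quad W_8\le e^{-8}.$$

Equality holds in (ii) when $d=1$ and $a_1=1$, which corresponds to the spike of Theorem 2.

**Proof.** For (i), write $\beta^2/2=\beta^2\|v\|^2/2$ and maximize over all $v\in\mathbb R^d$. This gives

$$\beta J-\frac{\beta^2}{2}\le\frac\beta2\sum_j\Big(\frac{h_j^2}{\beta+1/a_j}-a_j\Big),$$

and (i) follows on taking exponential moments. For (ii) we must show that $I:=e^8W_8\le1$.

*Normalization.* Let $m_j$ be the mean of $v_j^2$ at the maximizer defining $J$, under the law with density proportional to $e^{8J}$. Then $m_j>0$ and $\sum m_j=1$. Put $L(a)=\sum(a_j+m_j/a_j)$. Using the same maximizer for another vector $\tilde a$ and applying Jensen's inequality gives

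$$W_8(\tilde a)\ge W_8(a)\exp[4\{L(a)-L(\tilde a)\}].$$

Choose $\tilde a$ to minimize $L$ among positive nonincreasing vectors. On each maximal block of ties, $\tilde a_j^2$ is the average of the $m_j$ in that block, so $\sum\tilde a_j^2=1$. We may thus assume that $\sum a_j^2=1$. If $d=1$ then $I=1$, so let $d\ge2$ and put $r^2=1-a_1^2$.

*One coordinate.* For $\kappa a<1$, define

$$f(a,\kappa)=\Big(1+\frac{8a}{1-\kappa a}\Big)^{1/2}e^{-4a}=E\exp\Big[8\max_{t\in\mathbb R}\Big\{\zeta t-\Big(\frac1a+8-\kappa\Big)\frac{t^2}2\Big\}-4a\Big].$$

This function increases with $\kappa$, and $f(0,\kappa)=1$. Also,

$$4\,\frac{\partial\log f}{\partial(a^2)}=\frac{\kappa^2}{1-\kappa a}-\frac{(8-\kappa)^2}{1+(8-\kappa)a}.$$

The derivative of the right side in $a$ is $\chi(8-\kappa)-\chi(-\kappa)$, where $\chi(t)=t^3/(1+at)^2$ is increasing on $t>-1/a$. So $\log f$ is convex, and hence superadditive, as a function of $a^2$. We use this repeatedly.

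*Case 1: $r\le0.01$.* Let $t=h_1-1$ and $\kappa=8-\min(t,2t)$. For $v_1\in[0,1]$,

$$h_1v_1-\tfrac12(a_1+v_1^2/a_1)\le tv_1\le t-\tfrac12(8-\kappa)(1-v_1^2).$$

Substitute $1-v_1^2=\sum_{j\ge2}v_j^2$ and maximize freely over these coordinates. By superadditivity, $E(e^{8J}\mid h_1)\le e^{8t}f(r,\kappa)$ whenever $\kappa r<1$.

We have $\kappa r\le1/2$ exactly when $h_1\ge h_*:=5-1/(4r)$, and then $f(r,\kappa)^2\le(1+8r+16r^2\kappa_+)e^{-8r}$. In computing $I$, the factor $e^{8h_1-32}$ changes the law of $h_1$ to $\mathcal N(8,1)$, under which $E\kappa_+\le1.1$. By the Cauchy–Schwarz inequality, the region $h_1\ge h_*$ contributes at most

$$\{(1+8r+17.6r^2)e^{-8r}\}^{1/2}\le1-6r^2.$$

Since $J$ is nondecreasing in $h_1$, the remaining region contributes at most $e^{8h_*-32}f(r,1/(2r))\le2e^{8-2/r}\le r^2$. Thus $I<1$.

*A bound for the other cases.* Fix $\kappa\le1/a_1$ with $\kappa<1/a_2$. For $j\ge2$, put $\delta_j=1/a_j-\kappa$ and $\tau_j^2=1/\{\delta_j(\delta_j+8)\}$. We have

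$$W_8=\int\max_{v\in\mathcal V}\Big\{e^{-8\psi(v)}\prod_j\phi(h_j-8v_j)\Big\}\,dh,\qquad \sum_j\frac{v_j^2}{a_j}\ge\kappa+\sum_{j\ge2}\delta_jv_j^2 .$$

With $\hat v_j=h_j/(8+\delta_j)$, completing the square gives

$$\tfrac12(h_j-8v_j)^2+4\delta_jv_j^2\ge32(v_j-\hat v_j)^2+\hat v_j^2/(2\tau_j^2).$$

It follows that

$$I\le e^{8-4\kappa-4a_1}\prod_{j\ge2}f(a_j,\kappa)\cdot E\,\Xi(8\|\hat v\|), \tag{A.3}$$

where now the $\hat v_j$, $j\ge2$, are independent $\mathcal N(0,\tau_j^2)$. Here $\Xi(s)$ is the integral over $t\in\mathbb R$ of $\phi$ evaluated at the distance from $(t,s)$ to the quarter circle of radius $8$ in the first quadrant. Explicitly,

$$\Xi(s)=\Xi_+(s)+\tfrac12e^{-(s-8)^2/2},\qquad \Xi_+(s)=\int_0^\infty\phi\big(\sqrt{t^2+s^2}-8\big)\,dt .$$

We claim that

$$E\,\Xi(8\|\hat v\|)\le\min\Big\{2.94,\ \ \frac{1.56}{\tau_2},\ \ 1+10^{-10}+4.5\sum_{j\ge2}\tau_j^2\Big\}. \tag{A.4}$$

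For the first bound, use $\phi(x)=\int_{|x|}^\infty z\phi(z)\,dz$. The set of $t>0$ with $|\sqrt{t^2+s^2}-8|\le z$ has length at most $\sqrt{32z}+(z-8)_+$. Since $\int_0^\infty z^{3/2}\phi(z)\,dz<0.43003$, we get $\Xi_+\le2.433$ and $\Xi\le2.94$.

For the second bound, polar coordinates give, for every $s$,

$$\int_{\mathbb R}\Xi\big(\sqrt{t^2+s^2}\big)\,dt\le\pi E(8+\zeta)_++\sqrt{2\pi}\,\Xi_+(s)\le31.24 .$$

Condition on $\hat v_j$ for $j\ge3$, and bound the density of $8\hat v_2$ by $1/(8\sqrt{2\pi}\,\tau_2)$.

For the third bound, let $k(R)=R-\sqrt{(R^2-s^2)_+}$, so that $0\le k(R)\le\min(R,s^2/R)$. Integration by parts gives

$$\Xi_+(s)=\Phi(8)+\int_0^\infty(8-R)\phi(8-R)k(R)\,dR\le1+\phi(7)+s^2\int_0^7\frac{z\phi(z)}{8-z}\,dz .$$

On $[0,7]$ we have $64/(8-z)\le8+z+z^2/8+z^3/8$, so the last integral is at most $3.98/64$. The term $\frac12e^{-(s-8)^2/2}$ is below $2\times10^{-11}$ for $s\le1$. For $s\ge1$ its ratio to $s^2$ is largest at $s=4+\sqrt{14}$, and it is at most $0.52s^2/64$. This proves (A.4).

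*Case 2: $a_1\ge0.8$ and $r>0.01$.* Take $\kappa=2-a_1\le1.2$, so that the first factor in (A.3) is one. We have $a_j\le0.6$ for $j\ge2$. Let $\tau^2(a)=a^2/\{(1-1.2a)(1+6.8a)\}$, so that $\tau_j^2\le\tau^2(a_j)$. We check that

$$f(a,1.2)\{1+4.5\tau^2(a)\}\le e^{-a^2/10},\qquad 0\le a\le0.6 .$$

The values of $\log f(a,1.2)$ at $a=0.3$, $0.5$, $0.6$ are below $-0.42$, $-0.801$, $-0.95$. By convexity of $\log f$ in $a^2$, the following bounds hold, and each implies the displayed inequality on its interval.

- On $[0,0.3]$, $\log f\le-4.6a^2$ and $\tau^2\le a^2$.
- On $[0.3,0.5]$, $\log f\le-3.2a^2$ and $\tau^2\le a^2/1.76$.
- On $[0.5,0.6]$, $f\le0.449$ and $1+4.5\tau^2\le2.14$.

The third bound in (A.4) now gives $I\le(1+10^{-10})e^{-r^2/10}<1$.

*Case 3: $0.6\le a_1\le0.8$.* Take $\kappa=1.25$ and write $f(a)=f(a,1.25)$. Then $f(0.6)<0.4078$ and $f(\sqrt{0.28})<0.4426$. If $a_2\le0.6$, convexity and the first bound in (A.4) give

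$$I\le2.94\,e^{3-4a_1}f(0.6)\,f\big(\sqrt{0.64-a_1^2}\big).$$

The right side is log-convex in $a_1^2\in[0.36,0.64]$, and its values at the endpoints are below $0.97$ and $0.99$.

If $a_2\ge0.6$, use the second bound, with $f(a_2)/\tau_2=(8+\delta_2)e^{-4a_2}$ and $1.56(8+\delta_2)\le13.13$. Then

$$I\le13.13\,e^{3-4a_1-4a_2}f\big(\sqrt{1-a_1^2-a_2^2}\big).$$

This is log-convex in $(a_1^2,a_2^2)$, which lies in the triangle with vertices $(0.36,0.36)$, $(0.64,0.36)$, and $(0.5,0.5)$. The values at these vertices are below $0.97$, $0.98$, and $0.93$.

*Case 4: $a_1\le0.6$.* Take $\kappa=2-a_1$. The function $\log f(a,2-a)$ is also convex in $a^2$, because its derivative in $a^2$,

$$\frac14\Big\{\frac2{1-a}-\frac{34+6a}{1+6a+a^2}\Big\},$$

is increasing. Its value at $a=0.6$ is $\frac12\log31-2.4<-0.68$, so it is at most $-1.8a^2$ on $[0,0.6]$. Convexity at fixed $\kappa$ then gives $\log f(a_j,\kappa)\le-1.8a_j^2$ for all $j$. Hence $I\le2.94\,e^{-1.8\times0.64}<0.93$. ∎

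The third lemma says that Ehrhard's inequality needs only pairs of points at bounded distance, whatever the dimension. The proof adds a penalty to the maximum principle argument of Borell (2003).

**Lemma 3.** *For each $N$, let $A_0,A_1,A_2$ be Borel sets in a Euclidean space with standard Gaussian measure $\gamma$. The dimension may depend on $N$. Suppose that for every $L$, and for all sufficiently large $N$,*

$$x\in A_1,\quad y\in A_2,\quad\|x-y\|\le L\quad\Longrightarrow\quad(x+y)/2\in A_0 .$$

*If $\liminf\gamma(A_i)\ge\Phi(t_i)$ for real $t_1,t_2$, then $\liminf\gamma(A_0)\ge\Phi\{(t_1+t_2)/2\}$.*

**Proof.** Fix $R\ge1$, $L>0$, and a large $N$, and let $n$ be the dimension. By inner regularity we may take $A_1$ and $A_2$ compact, and replace $A_0$ by the compact set of the indicated midpoints. For $k\ge16R/L$, put

$$u_0=\max\{R-k\operatorname{dist}(\cdot,A_0),-R\},\qquad u_i=\max\{R-k\operatorname{dist}(\cdot,A_i),-3R\},\quad i=1,2 .$$

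The functions $U_i(t,x)=\Phi^{-1}\int\Phi\{u_i(x+\sqrt t\,z)\}\,d\gamma(z)$ satisfy the same bounds as the $u_i$. For $t>0$ they solve $\partial_tU=\frac12\Delta U-\frac12U\|\nabla U\|^2$.

Put $\delta=8R/L^2$ and $\omega(x,y)=\delta\|x-y\|^2+\delta(\|x\|^2+\|y\|^2)/n$, so that $\|\nabla\omega\|^2\le12\delta\omega$. Consider

$$H(t,x,y)=U_0\Big(t,\frac{x+y}2\Big)-\frac{U_1(t,x)+U_2(t,y)}2+\omega(x,y)+183R^2\delta t,\qquad0\le t\le1 .$$

We first show that $H(0,x,y)\ge0$. This is immediate if $u_1(x)=-3R$ or $u_2(y)=-3R$. Otherwise $x$ and $y$ are within $L/4$ of their nearest points in $A_1$ and $A_2$. If those points are within $L$ of each other, then $u_0\{(x+y)/2\}\ge\{u_1(x)+u_2(y)\}/2$. If they are not, then $\omega\ge\delta L^2/4=2R$.

Suppose that $H$ takes a negative value. Since $\omega$ tends to infinity at infinity, $H$ attains its minimum, necessarily with $t>0$. At this point $\partial_tH\le0$ and $\mathcal DH\ge0$, where $\mathcal D=\sum_j(\partial_{x_j}+\partial_{y_j})^2$. With $e=\nabla U_0$, we also have

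$$\nabla U_1=e+2\nabla_x\omega,\qquad\nabla U_2=e+2\nabla_y\omega,\qquad\omega<\theta:=\tfrac12(U_1+U_2)-U_0\le2R .$$

Using the differential equation and $\mathcal D\omega=4\delta$, we obtain

$$\partial_tH\ge183R^2\delta-2\delta+\tfrac12\theta\|e\|^2+e'(U_1\nabla_x\omega+U_2\nabla_y\omega)+U_1\|\nabla_x\omega\|^2+U_2\|\nabla_y\omega\|^2 .$$

Since $|U_i|\le3R$, the two terms involving $e$ sum to at least $-18R^2\|\nabla\omega\|^2/(2\theta)\ge-108R^2\delta$. The last two terms sum to at least $-72R^2\delta$. Thus $\partial_tH>0$, a contradiction.

Therefore $H(1,0,0)\ge0$. Letting $k\to\infty$ yields

$$\gamma(A_0)+\Phi(-R)\ge\Phi\Big[\frac12\sum_{i=1}^2\Phi^{-1}\{\Phi(R)\gamma(A_i)\}-\frac{1464R^3}{L^2}\Big].$$

Let $N$, then $L$, and then $R$ tend to infinity. ∎

**Proof of Theorem 3.** The lower bound in (3.2) follows from Theorem 2, so we prove (3.1). It suffices to take arbitrary covariances along an arbitrary subsequence of sample sizes, and prove the bound along a further subsequence. By invariance, assume that $\Sigma$ is diagonal with entries $\lambda_1\ge\cdots\ge\lambda_d>0$ summing to one. If $d<\nu$ then $T_{\max}=0$ almost surely, so assume that $d\ge\nu$.

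Let $u\in\mathcal U$ maximize $B$, with value $B_*$. Put $w=X'G^{-1}u$, $s=1/\|\Sigma^{1/2}w\|$, and $v=s\Sigma^{1/2}w$. Changing the sign of $u$ if necessary, we have $v\in\mathcal V$ and

$$\|w\|^2=1/B_*,\qquad\Gamma v=su,\qquad v'\Sigma^{-1}v=s^2/B_* . \tag{A.5}$$

Define $Y_N=\sqrt N(q^2-1/B_*)/(2pq)$. Along a subsequence, $Y_N$ converges in distribution to a variable $Y$ with values in $[-\infty,\infty]$.

Note that $\operatorname{tr}S$ has mean one and variance at most $2\lambda_1/\nu$. If $Y=-\infty$ almost surely, the probability of exceeding the threshold in (3.1) therefore tends to zero. We exclude this case from now on.

*Step 1: the value of $s$.* We show that, for all $z,\eta>0$,

$$P\big(Y_N\ge-z,\ |ps/\sqrt N-1|\ge\eta\big)\longrightarrow0. \tag{A.6}$$

Let $q_N=q+pz/\sqrt N$. Apply Lemma 1 with $\psi(v)=\|\Sigma^{-1/2}v\|$ and

$$F(x)=\sup\big\{\sqrt Nq_Nr-\|x-\sqrt N\,ru\|:\ u\in\mathcal U,\ r\ge0,\ |pr-1|\ge\eta\big\}.$$

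On the event in (A.6) we have $B_*^{-1/2}\le q_N$, so $M\ge0$ by (A.5).

The function $qr-\sqrt{1-2pr+r^2}$ is negative except at $r=1/p$, and tends to $-\infty$ as $r\to\infty$. Hence (A.1) shows that $F(g)/\sqrt N$ converges in probability to a negative constant. Next, $J\le0$ whenever $h'\Sigma h\le1$. This event has probability at least $1/2$, because the median of a convex function of a Gaussian vector is at most its mean (Kwapień (1994)). Being 1-Lipschitz, $J$ is thus bounded above in probability. So $P(M\ge0)\le2P\{F(g)+J\ge0\}\to0$.

*Step 2: exponential moments.* Put $a_j=\sqrt N(q/p)\lambda_j$ and take $\psi$ as in Lemma 2. For a small fixed $\eta$, let

$$F(x)=\max\big\{\tfrac12\sqrt N(pq\,r^2+q/p)-\|x-\sqrt N\,ru\|:\ u\in\mathcal U,\ |pr-1|\le\eta\big\}.$$

If $|ps/\sqrt N-1|\le\eta$, then (A.5) gives

$$M\ge(p^2s^2/N)\,Y_N . \tag{A.7}$$

We have $F(g)=\sqrt N\,\Psi(\|g\|^2/N,\ \rho\|g\|/\sqrt N)$, where

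$$\Psi(t_1,t_2)=\max_{|pr-1|\le\eta}\Big\{\tfrac12(pq\,r^2+q/p)-\sqrt{t_1-2t_2r+r^2}\Big\}.$$

At $(t_1,t_2)=(1,p)$ and $r=1/p$, the expression in braces and its derivative in $r$ both vanish. Its second derivative there is $(p/q)(q^2-p^2)<0$. For small $\eta$, the function $\Psi$ is therefore smooth near $(1,p)$, with value zero and gradient $(-p/(2q),1/q)$ at that point. It follows that $F(g)=\sqrt N(\rho-p)/q+o_p(1)$.

By (A.1) and Gaussian concentration, $Ee^{\beta F(g)}\to e^{\beta^2\sigma^2/2}$. Lemma 1 gives $Ee^{\beta M}\le W_\beta Ee^{\beta F(g)}$. By (A.6) and (A.7), $Ee^{\beta\min(Y,z)}\le e^{-\beta z}+\limsup Ee^{\beta M}$ for every $z>0$. Letting $z\to\infty$,

$$Ee^{\beta Y}\le e^{\beta^2\sigma^2/2}\limsup_NW_\beta,\qquad\beta>0. \tag{A.8}$$

In particular, $Y<\infty$ almost surely.

*Step 3: the Gram matrix is bounded below.* Pass to a subsequence along which $\sum_{a_j>\epsilon}a_j$ and $\sum_{a_j\le\epsilon}a_j^2$ converge in $[0,\infty]$ for each rational $\epsilon>0$.

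If the first limit is infinite for some $\epsilon$, then Lemma 2(i) gives $W_1\to0$. If the second limit is at least $0.3$ for every $\epsilon$, it gives $\limsup W_\beta\le e^{-0.075\beta^2}$ for every $\beta$. Since $\sigma^2/2<0.063$, either conclusion forces $Y=-\infty$ almost surely by (A.8), which we have excluded.

So, for some $\epsilon$, the first sum is bounded and the second is eventually below $0.3$. Then $\lambda_1=O(N^{-1/2})$, and

$$\operatorname{tr}S=1+o_p(N^{-1/2}). \tag{A.9}$$

Moreover, the $\lambda_j$ with $a_j\le\epsilon$ have sum $1-o(1)$ and sum of squares at most $0.53/N$. Fix a small $\eta>0$.

If those among them that are at least $\eta/N$ sum to $0.9$ or more, then there are at least $1.5N$ of them, by the Cauchy–Schwarz inequality. The singular value bound gives $\lambda_{\min}(G)\ge0.04\eta$ with probability tending to one. Otherwise those below $\eta/N$ sum to at least $0.09$, and (A.2) gives $\lambda_{\min}(G)\ge0.09-C(\sqrt\eta+\eta)$ with probability tending to one. In both cases $P\{\lambda_{\min}(G)\ge c_0\}\to1$ for a constant $c_0>0$.

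*Step 4: the limit is a convex function of a normal variable.* Fix $z$ and $L$. Consider a value of $\Gamma$ for which $\lambda_{\min}(G)\ge c_0$, $Y_N\ge-z$, and $s\ge\sqrt N$. Let $K$ be a matrix of Frobenius norm at most $L$, and put $D=K\Sigma^{1/2}$ and $X_\pm=X\pm D$. Then $\|D\|\le L\sqrt{\lambda_1}\to0$ and $\|Dw\|\le L/\sqrt N$. For large $N$, the matrices $X$ and $X_\pm$ have full row rank and bounded Moore–Penrose inverses. Define

$$w_1=X^\dagger Dw,\qquad w_\pm=w\mp w_1+X_\pm^\dagger Dw_1 .$$

Direct multiplication gives $X_\pm w_\pm=u$, so the value of $1/B_*$ at $\Gamma\pm K$ is at most $\|w_\pm\|^2$. We have $\|w\|\le1$, $\|w_1\|=O(N^{-1/2})$, and $\|X_\pm^\dagger Dw_1\|=o(N^{-1/2})$. Hence $\frac12(\|w_+\|^2+\|w_-\|^2)=\|w\|^2+o(N^{-1/2})$. Uniformly over these $\Gamma$ and $K$, we obtain

$$Y_N(\Gamma)\le\tfrac12\{Y_N(\Gamma+K)+Y_N(\Gamma-K)\}+o(1). \tag{A.10}$$

Let $Q(x)=\inf\{z:P(Y\le z)\ge\Phi(x)\}$, so that $Y$ has the law of $Q(\zeta)$. Take real numbers $z_i>Q(x_i)$ for $i=1,2$, let $\bar z$ be their average, and let $\epsilon>0$. In the space of matrices $\Gamma$, put $A_i=\{Y_N\le z_i\}$ for $i=1,2$, and

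$$A_0=\{Y_N\le\bar z+\epsilon\}\cup\{\lambda_{\min}(G)<c_0\}\cup\{Y_N>\bar z,\ s<\sqrt N\}.$$

By (A.10), these sets satisfy the hypothesis of Lemma 3. The last two sets in the union have probability tending to zero, by Step 3 and by (A.6) with $p<1$. Therefore $P(Y\le\bar z+\epsilon)\ge\Phi\{(x_1+x_2)/2\}$, which shows that $Q$ is midpoint convex.

If $Q$ were $-\infty$ at one point, it would be so everywhere, a case we have excluded. Thus $Q$ is finite, nondecreasing, and convex.

*Step 5: from moments to the tail.* This step follows an idea of Gozlan et al. (2017) for convex functions of Gaussian vectors. A change of variable and a supporting line of $Q$ at $x$ give

$$Ee^{\beta Y}=E\exp\{\beta Q(x+\zeta)-x\zeta-x^2/2\}\ge\exp\{\beta Q(x)-x^2/2\}.$$

First take $\beta=x/\sigma$. By (A.8) and Lemma 2(i), $Q(x)\le\sigma x$ for all $x>0$. The convex function $Q(x)-\sigma x$ is thus bounded above on $(0,\infty)$, so it is nonincreasing.

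Next take $\beta=8$. By (A.8) and Lemma 2(ii),

$$Q(x)\le4\sigma^2-1+\frac{x^2}{16}=\sigma x-1+\frac{(8\sigma-x)^2}{16}.$$

At $x=8\sigma$ this says that $Q(x)-\sigma x\le-1$, and monotonicity extends this inequality to all larger $x$. Hence $Q(x)\le y(x)$ for every $x>0$.

Since $y$ is strictly increasing on $(0,\infty)$, it follows that $P\{Y\ge y(x)\}\le1-\Phi(x)$. By (A.9), $\sqrt N(T_{\max}-c)/b$ also converges in distribution to $Y$. This proves (3.1). ∎

**Proof of Theorem 4.** Assume that $\Sigma$ is diagonal with trace one, and put $\theta=\sqrt{mn/N}\,\delta$. Choose an orthonormal basis of $\mathbb R^\nu$ whose first vector represents $\ell_0$. The first row of $X$ is then $\xi'$ with $\xi\sim\mathcal N_d(\theta,\Sigma)$. The other rows form an independent matrix $V$ with $N-2$ independent $\mathcal N_d(0,\Sigma)$ rows. By (2.2), $B=\min_y\|\xi+V'y\|^2$.

Let the subscripts 1 and 2 refer to the first $k$ coordinates and to the rest. By (3.3), $\|\theta_2\|=O(1)$ and $\|\theta\|^2=O(1+N\lambda_1)=o(N)$, so $\operatorname{tr}S\to1$ in probability. Since $N\lambda_{k+1}\to0$, we have $N\theta_2'\Sigma_2\theta_2\to0$. Together with (A.2), this gives, uniformly in $y$,

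$$\|\xi_2+V_2'y\|^2=\{1+o_p(1)\}(1+\|\theta_2\|^2+\|y\|^2).$$

Minimizing over $y$ yields

$$B=\{1+o_p(1)\}\{1+\|\theta_2\|^2+\xi_1'(I_k+V_1'V_1)^{-1}\xi_1\}.$$

As $k=o(N)$, the singular value bound allows us to replace $V_1'V_1$ by $N\Sigma_1$. We may then replace $\xi_1$ by $\theta_1$, because $\operatorname{tr}\{\Sigma_1(I_k+N\Sigma_1)^{-1}\}\le k/N\to0$. Finally, $\|\theta_2\|^2=\theta_2'(I+N\Sigma_2)^{-1}\theta_2+o(1)$. Thus $B\to1+\Delta^2$ in probability. ∎
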